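# Centering and the Accuracy of Bagged Estimators

Claude

*Autonomous unpublished manuscript*

Efron (2014) showed that the nonparametric delta-method variance of an ideal bagged estimator is a sum of squared bootstrap covariances. We give a three-sentence proof, valid for every sample size and every real-valued statistic. The bagged estimate is a homogeneous polynomial in the resampling probabilities. Once the statistic is centered, the influence values are ordinary partial derivatives of this polynomial, and the power rule gives the covariances. No likelihood ratio, perturbation expansion, or conditional expectation is needed. For completeness we also prove the accompanying projection formula and, under integrability and nondegeneracy conditions, the exponential family version.

KEY WORDS: Bootstrap smoothing; Delta method; Homogeneous polynomial; Infinitesimal jackknife; Model selection.

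## 1. INTRODUCTION

An estimator that involves model selection can be made less erratic by averaging it over bootstrap samples, the device called *bagging* (Breiman 1996). The main theorem of Efron (2014) obtains a standard error for the average from the same bootstrap samples. This note concerns the proof of that theorem.

A very small example displays the whole argument. We observe $y_1=4$ and $y_2=12$, and choose between the models "mean zero" and "mean unrestricted" by a threshold rule: the estimate $t$ is the sample mean if that exceeds 5 in absolute value, and is 0 otherwise. Table 1 lists the four bootstrap samples. The bagged estimate, the average of the four values $t^*$, is 7.

*Table 1. The complete bootstrap for the threshold example. $Y_j^*$ counts the appearances of $y_j$.*

| Sample | $Y_1^*$ | $Y_2^*$ | $t^*$ | $t^*-7$ |
|---|---|---|---|---|
| (4, 4) | 2 | 0 | 0 | −7 |
| (4, 12) | 1 | 1 | 8 | 1 |
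| (12, 4) | 1 | 1 | 8 | 1 |
| (12, 12) | 0 | 2 | 12 | 5 |

If the two points are drawn with probabilities $p_1$ and $p_2$, the last column has expectation

$$-7p_1^2+2p_1p_2+5p_2^2. \tag{1.1}$$

The delta method asks how fast (1.1) changes as $(p_1,p_2)$ moves from $(1/2,1/2)$ toward a vertex. Such a move shrinks both probabilities proportionally and adds mass to one of them. The shrinking has no effect, because (1.1) vanishes on the whole line $p_1=p_2$. What remains are the partial derivatives, $-6$ and $6$. Differentiation brings down the exponents, which are the counts, so these derivatives are twice the covariances of $t^*$ with $Y_1^*$ and $Y_2^*$.

Section 2 gives the definitions, and Section 3 proves the theorem by this argument. The parametric version is in Section 4. Section 5 collects the remaining details.

Efron's own proof linearizes a ratio of multinomial probabilities along a contamination path. Peng, Mentch, and Stefanski (2026, sec. 3.1, Method 1) condense that calculation to a three-line display, the shortest earlier proof known to me. Wager, Hastie, and Efron (2014, app. B) recast Efron's argument to connect it with Hájek projections.

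Buja and Stuetzle (2016, sec. 4) use the fact that a bagged functional is a polynomial along the contamination path, and find its influence function in terms of conditional expectations. Another route is the general identity expressing the derivative of an expectation as a covariance with the score; see, for instance, Giordano, Broderick, and Jordan (2018). Efron (2014, sec. 4) points out the exponential family form of that route.

The ingredients used here are old. The closest idea is that of Jaeckel (1972), who extends a functional to unnormalized weights by making it scale invariant, so that its radial derivative is zero. Subtracting a baseline before differentiating an expectation is standard in gradient estimation (Williams 1992). The observation of this note is that centering gives the bagging polynomial Jaeckel's property at the one point where it is needed, with no normalization. The earlier proofs were already short, and the gain is the removal of their central calculation.

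## 2. THE BAGGING POLYNOMIAL

Fix data $\boldsymbol y=(y_1,\dots,y_n)$ and a real-valued statistic $t$. Making $n$ ordered draws with replacement gives $B=n^n$ possible bootstrap samples. Let $t_i^*$ be the value of $t$ on the $i$th sample, and $Y_{ij}^*$ the number of times that sample draws observation $j$. Tied observations keep their separate labels. The symbols $E_*$ and $\operatorname{cov}_*$ refer to a uniform choice of $i$, and the *ideal bagged estimate* is

$$s_0=E_*\{t_i^*\}=\frac1{n^n}\sum_{i=1}^B t_i^*. \tag{2.1}$$

If each draw instead selects observation $j$ with probability $p_j$, the expectation of the statistic is

$$S(\boldsymbol p)=\sum_{i=1}^B t_i^*\,p_1^{Y_{i1}^*}\cdots p_n^{Y_{in}^*}. \tag{2.2}$$

Each monomial has one factor per draw, so (2.2) defines a homogeneous polynomial of degree $n$ on $\mathbb R^n$. Its value at $\boldsymbol p_0=(1/n,\dots,1/n)$ is $s_0$.

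Let $\boldsymbol\delta_j$ be the $j$th unit vector. The *influence value* $\dot S_j$ is the derivative of $S$ at $\boldsymbol p_0$ in the direction $\boldsymbol\delta_j-\boldsymbol p_0$. The *nonparametric delta-method*, or *infinitesimal jackknife*, standard deviation is by definition

$$\widetilde{\mathrm{sd}}=\frac1n\Big(\sum_{j=1}^n\dot S_j^2\Big)^{1/2}. \tag{2.3}$$

These are definitions (3.13)–(3.15) of Efron (2014).

## 3. THE COVARIANCE FORMULA

Write $\mathrm{cov}_j=\operatorname{cov}_*(Y_{ij}^*,t_i^*)$.

**Theorem 1** (Efron 2014). *For the ideal bootstrap, with any sample size $n$ and any real-valued statistic $t$, the influence values are $\dot S_j=n\,\mathrm{cov}_j$. Consequently*

$$\widetilde{\mathrm{sd}}=\Big(\sum_{j=1}^n\mathrm{cov}_j^2\Big)^{1/2}. \tag{3.1}$$

The formula permits a comparison with the bootstrap standard deviation of the unbagged statistic, $\widehat{\mathrm{sd}}=\|\boldsymbol U\|/\sqrt B$, where $\boldsymbol U\in\mathbb R^B$ has entries $t_i^*-s_0$. Let $\hat{\boldsymbol U}$ be the orthogonal projection of $\boldsymbol U$ onto the column space of the matrix $(Y_{ij}^*-1)$.

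**Corollary 1** (Efron 2014). *For the ideal bootstrap, if the $t_i^*$ are not all equal, then*

$$\widetilde{\mathrm{sd}}\big/\widehat{\mathrm{sd}}=\|\hat{\boldsymbol U}\|\big/\|\boldsymbol U\|\le1. \tag{3.2}$$

Remark A proves the corollary. In Table 1 the covariances are $-3$ and $3$, so $\widetilde{\mathrm{sd}}=\sqrt{18}$, while $\widehat{\mathrm{sd}}=\sqrt{19}$.

***Proof of Theorem 1.*** Subtracting a constant from $t$ lowers the expectation $S$ by that constant at every probability vector, changing neither $\dot S_j$ nor $\mathrm{cov}_j$, so assume $s_0=0$. The homogeneous polynomial $S$ then vanishes at all multiples of $\boldsymbol p_0$, so its derivative at $\boldsymbol p_0$ in the direction $\boldsymbol p_0$ is zero. Only the direction $\boldsymbol\delta_j$ remains, and the power rule gives

$$\dot S_j=\frac{\partial S}{\partial p_j}(\boldsymbol p_0)=\frac1{n^{n-1}}\sum_{i=1}^B t_i^*Y_{ij}^*=n\,\mathrm{cov}_j.\qquad\square \tag{3.3}$$

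Centering does two jobs here. It turns the directional derivative into a partial derivative, the first equality of (3.3), and it turns a product moment into a covariance, the last equality.

To see what has been saved, consider the earlier routes. Those of Efron and of Peng, Mentch, and Stefanski move all $n$ probabilities at once, along the path $\boldsymbol p_0+\epsilon(\boldsymbol\delta_j-\boldsymbol p_0)$. They derive the weight

$$\{1+(n-1)\epsilon\}^{Y_{ij}^*}\,(1-\epsilon)^{\sum_{k\ne j}Y_{ik}^*} \tag{3.4}$$

for sample $i$, expand both factors, and collect the first-order terms into $n\epsilon(Y_{ij}^*-1)$. They then use the multinomial mean $E_*\{Y_{ij}^*\}=1$ to recognize a covariance. The score route must establish the general covariance identity and then find the score of the path, which is the logarithmic derivative of (3.4). The route through Buja and Stuetzle expands a product of mixtures to reach conditional expectations, and needs a second identity to convert these to covariances.

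The proof above uses none of these steps. It differentiates the defining formula (2.2) in a single variable, and requires no moment of the counts.

## 4. THE PARAMETRIC CASE

Now let the $d$-dimensional sufficient statistic $\hat\beta$ have density

$$f_\alpha(b)=e^{\alpha'b-\psi(\alpha)}f_0(b) \tag{4.1}$$

with respect to a measure $\nu$, with mean $\beta(\alpha)$ and covariance matrix $V(\alpha)$. Bootstrap values $\hat\beta^*$ are drawn from $f_{\hat\alpha}$, where $\beta(\hat\alpha)=\hat\beta$. Put

$$S(\alpha)=\int t(b)f_\alpha(b)\,d\nu(b),\qquad \hat V=V(\hat\alpha),\qquad \boldsymbol c=\operatorname{cov}_{\hat\alpha}\{\hat\beta^*,t(\hat\beta^*)\}. \tag{4.2}$$

The ideal bagged estimate is $S(\hat\alpha)$. Its delta-method standard deviation is $\widetilde{\mathrm{sd}}=(\boldsymbol g'\hat V\boldsymbol g)^{1/2}$, where $\boldsymbol g$ is the gradient of $S$ with respect to $\beta$ at $\hat\beta$.

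**Theorem 2** (Efron 2014). *Suppose that $\hat\alpha$ is interior to the natural parameter space, $\hat V$ is nonsingular, and $t$ is integrable under $f_\alpha$ for all $\alpha$ near $\hat\alpha$. Then*

$$\widetilde{\mathrm{sd}}=(\boldsymbol c'\hat V^{-1}\boldsymbol c)^{1/2}. \tag{4.3}$$

The conditions, implicit in the original statement, say that $S$ is defined near $\hat\alpha$ and that $\hat V^{-1}$ exists. The proof is the standard exponential family calculation, with centering used to dispose of the normalizing factor.

***Proof of Theorem 2.*** As before, subtract a constant from $t$ so that $S(\hat\alpha)=0$. In the product

$$S(\alpha)=e^{-\psi(\alpha)}\int t(b)\,e^{\alpha'b}f_0(b)\,d\nu(b), \tag{4.4}$$

the integral vanishes at $\hat\alpha$, so the derivative of the first factor contributes nothing there. Differentiating the integral gives $\nabla_\alpha S(\hat\alpha)=E_{\hat\alpha}\{\hat\beta^*t(\hat\beta^*)\}=\boldsymbol c$. Since $d\beta/d\alpha=V$, the chain rule gives $\boldsymbol g=\hat V^{-1}\boldsymbol c$, and (4.3) follows. Remark B justifies the differentiations. $\square$

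## 5. REMARKS AND DEFERRED PROOFS

**A. Proof of Corollary 1.** The counts sum to the constant $n$, so $\sum_k\mathrm{cov}_k=0$. Define

$$L_i=\sum_{k=1}^n\mathrm{cov}_k\,(Y_{ik}^*-1). \tag{5.1}$$

The multinomial counts have means 1 and covariances $\mathbf 1\{j=k\}-1/n$. Therefore, for every $j$,

$$E_*\{(Y_{ij}^*-1)L_i\}=\mathrm{cov}_j=E_*\{(Y_{ij}^*-1)U_i\}. \tag{5.2}$$

Thus $\boldsymbol L$ lies in the column space and $\boldsymbol U-\boldsymbol L$ is orthogonal to it, so $\boldsymbol L=\hat{\boldsymbol U}$. Multiplying the first equality of (5.2) by $\mathrm{cov}_j$ and summing gives $\|\hat{\boldsymbol U}\|^2/B=\sum_j\mathrm{cov}_j^2=\widetilde{\mathrm{sd}}^{\,2}$, which proves (3.2). The linear statistic (5.1) appears in Remark B of Efron (2014) and in Theorem 1 of Peng, Mentch, and Stefanski (2026).

**B. Differentiating the integrals.** This remark is needed only for Theorem 2. Suppose that $M_h(\alpha)=\int h(b)e^{\alpha'b}f_0(b)\,d\nu(b)$ converges absolutely on an open set $A$. Given $\alpha_0\in A$, choose $r>0$ with $\alpha_0+[-2r,2r]^d\subset A$. For $\|\alpha-\alpha_0\|_\infty\le r$,

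$$|b_k|e^{\alpha'b}\le\frac1r\,e^{\alpha_0'b+2r\|b\|_1}\le\frac1r\sum_{\sigma\in\{-1,1\}^d}e^{(\alpha_0+2r\sigma)'b}. \tag{5.3}$$

The right side is integrable against $|h|f_0\,d\nu$. Hence $M_{b_kh}$ also converges absolutely on $A$, and dominated convergence shows that $M_h$ is continuously differentiable with $\partial M_h/\partial\alpha_k=M_{b_kh}$.

Taking $h=t$ handles the integral in (4.4). Taking $h=1$ and $h=b_l$ shows that $e^\psi=M_1$ and $\beta_l=M_{b_l}/M_1$ are continuously differentiable, with

$$\frac{\partial\beta_l}{\partial\alpha_k}=\frac{M_{b_kb_l}}{M_1}-\beta_k\beta_l=V_{kl}. \tag{5.4}$$

Because $\hat V$ is nonsingular, the inverse function theorem makes $\alpha$ a differentiable function of $\beta$ near $\hat\beta$, with Jacobian $\hat V^{-1}$ at that point.

**C. Other resample sizes and weights.** The proof of Theorem 1 works for any degree of homogeneity and any positive base point. Suppose that each bootstrap sample consists of $m$ independent draws from a probability vector $\boldsymbol q$ with positive entries, and center $t$ under this distribution. Differentiating a monomial in its $j$th variable at $\boldsymbol q$ multiplies its value by $Y_{ij}^*/q_j$. The derivative of $S$ at $\boldsymbol q$ in the direction $\boldsymbol\delta_j-\boldsymbol q$ is therefore

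$$\operatorname{cov}_{\boldsymbol q}(Y_{ij}^*,t_i^*)/q_j. \tag{5.5}$$

With $\boldsymbol q=\boldsymbol p_0$ this gives (3.1) for every $m$, an extension noted by Wager, Hastie, and Efron (2014).

**D. The bias formula.** The delta-method bias estimate is $\sum_j\ddot S_j/(2n^2)$, where $\ddot S_j$ is the second derivative of (2.2) at $\boldsymbol p_0$ in the direction $\boldsymbol\delta_j-\boldsymbol p_0$. Center $t$, and let $H$ be the Hessian of $S$ at $\boldsymbol p_0$. Since $S$ vanishes at all multiples of $\boldsymbol p_0$, we have $\boldsymbol p_0'H\boldsymbol p_0=0$. Using $\sum_j\boldsymbol\delta_j=n\boldsymbol p_0$ and then the power rule,

$$\sum_j\ddot S_j=\operatorname{tr}H-n\,\boldsymbol p_0'H\boldsymbol p_0=n^2E_*\Big\{t_i^*\sum_jY_{ij}^*(Y_{ij}^*-1)\Big\}. \tag{5.6}$$

The inner sum equals $Q_i^*=\sum_j(Y_{ij}^*-1)^2$, because $\sum_j(Y_{ij}^*-1)=0$. The bias estimate is thus $\tfrac12\operatorname{cov}_*(Q_i^*,t_i^*)$. This confirms Efron's (3.24), and shows that the factor $1/2$ is missing from its restatement in his (7.13).

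**E. Scope.** Like the original theorems, Theorems 1 and 2 evaluate the delta-method estimate exactly for the ideal bootstrap. How close that estimate comes to the true sampling standard deviation is a separate question, as is the Monte Carlo error from using fewer replications. Both are studied by Wager, Hastie, and Efron (2014) and by Peng, Mentch, and Stefanski (2026).
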